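\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand\ls{\underline{\sigma}}
\newcommand\us{\overline{\sigma}}
\newcommand\R{\mathbb{R}}

\begin{document}

\title{Linear regression under model uncertainty:\\
a short proof with two normal variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Yao showed that, in a linear regression with uncertain mean and
G-normal error, the min-max and min-min parameters for a convex loss are
those of two classical normal models. We give a short, self-contained proof
of this theorem. Under every admissible volatility process, the error is a
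sum of two dependent standard normal variables, weighted by the midpoint and
the half-length of the volatility interval. Both halves of the theorem then
follow from the definition of a convex function. The proof needs no partial
differential equation, time change, optional sampling or discretization.
\end{abstract}

\section{Introduction}\label{sec:intro}

Classical robust regression protects an estimate against small departures
from one reference distribution \cite{Huber09}. Under {\em model
uncertainty} there is no reference distribution, and an estimate is judged
against a whole family. Peng's theory of {\em sublinear expectation}
\cite{Peng2019} provides a natural family for measurement errors, the {\em
G-normal distribution}. Its members are the laws of Brownian integrals whose
volatility may depend on the past but must stay in an interval $[\ls,\us]$.
These laws are in general not normal.

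Yang and Yao \cite{YY21} used this family in the {\em distribution-uncertain
regression model}
\begin{equation}\label{eq:model}
  Y=\beta^{\top}X+\eta+\varepsilon .
\end{equation}
Here $X\in\R^q$ is deterministic, $\eta$ is an uncertain mean and
$\varepsilon$ is G-normal. With $\mathbb{E}$ the sublinear expectation, a
loss function $\phi$ determines two {\em population optimal parameters},
\begin{equation}\label{eq:opt}
\begin{aligned}
  \overline{\beta}^*(\phi)&=\arg\min_{b\in\R^q}\,
    \mathbb{E}[\phi(Y-b^{\top}X-\eta)],\\
  \underline{\beta}^*(\phi)&=\arg\min_{b\in\R^q}\,
    -\mathbb{E}[-\phi(Y-b^{\top}X-\eta)].
\end{aligned}
\end{equation}
Their main theorem \cite[Theorem 2.1]{YY21} says that, for convex $\phi$,
these can be computed under the constant volatilities $\us$ and $\ls$,
respectively.

The contribution of this paper is a simpler proof of that theorem. Write
$[\ls,\us]=[m-r,m+r]$. A number $\theta$ lies in this interval exactly when
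$m$, $r$ and $\theta$ are the sides of a possibly flat triangle. Integrating
the sides of that triangle against a planar Brownian motion writes the error
as
\[
  mU+rV,\qquad U,\ V\ \text{standard normal}.
\]
Thus the error is a convex combination of $\us U$ and $\us V$, while $\ls U$
is a convex combination of the error and $-\ls V$. The first fact gives the
min-max statement, and the second gives the min-min statement.

The inequality behind the theorem, a convex comparison of a stochastic
integral with two normal variables, is classical and goes back to the work
of Hajek \cite{Hajek85}. The literature offers three main routes to it.
\begin{enumerate}
\item[(i)] {\em The heat equation.} The proof in \cite{YY21}, following
  \cite[Chapter 2]{Peng2019}, identifies the maximal expected loss with the
  unique viscosity solution of the G-heat equation, and checks that a
  Gaussian convolution solves it. One can instead apply It\^o's formula to
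  the convolution, in the manner of \cite{EJS98}. This requires its
  smoothness and convexity, growth estimates, and a limit at the terminal
  time.
\item[(ii)] {\em Discretization.} Pag\`es \cite[Section 3.1]{Pages16} uses a
  backward induction in discrete time and then passes to the limit.
\item[(iii)] {\em Time change.} The Dambis--Dubins--Schwarz theorem
  represents the integral as a Brownian motion stopped between the times
  $\ls^2$ and $\us^2$. Optional sampling of a submartingale then gives both
  bounds; see \cite{Hobson98,HY14} for this method.
\end{enumerate}
Route (iii) is the shortest earlier proof known to us, and it owes its
brevity to the two theorems it quotes. The usual proof of the first of them
already uses L\'evy's characterization of Brownian motion
\cite[Chapters IV--V]{RY99}. A special case of that characterization is our
only probabilistic input, and we include its three-line proof. The random
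clock, the time-changed filtration, the submartingale and optional sampling
are all replaced by one pointwise inequality.

Two earlier ideas are close to ours. First, a martingale with bounded
volatility can be written as the {\em average} of two Gaussian variables by
adding and subtracting auxiliary noise; see Eldan and Lehec \cite{EL14} and
Song \cite[proof of Lemma 2.4]{Song26}. That decomposition gives the upper
bound only. Second, a sum with given marginals lies in convex order between
the countermonotonic and the comonotonic sums \cite{Tchen80}. Our last step
is an easy case of this fact, which we verify directly. What we have not
found in the literature is the decomposition with the unequal weights $m$
and $r$, which encodes both volatility bounds in one identity.

Section~\ref{sec:main} states the decomposition and the theorem.
Section~\ref{sec:loss} specializes them to the square and quantile losses,
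and Section~\ref{sec:con} concludes. Appendix~\ref{sec:prelim} contains the
one fact needed from stochastic calculus, and Appendix~\ref{sec:proofs}
contains the proofs.

\section{Optimal parameters under distribution uncertainty}\label{sec:main}

We use the setting of \cite[Section 2 and Appendix A.1]{YY21}. Let
$\{B_t\}_{0\le t\le1}$ be a Brownian motion on a filtered probability space
with expectation $E$. Fix $0<\ls<\us$, and let $\Theta$ be the set of all
progressively measurable processes on $[0,1]$ with values in $[\ls,\us]$. We
identify a number $\sigma\in[\ls,\us]$ with the corresponding constant
process. For $\theta\in\Theta$, put
\[
  \xi_\theta=\int_0^1\theta_s\,dB_s .
\]
Each $\theta$ specifies a classical model, with expectation $E_\theta$, in
which $\varepsilon$ has the law of $\xi_\theta$ and $\eta$ equals a constant
$\mu_\theta\in[\underline{\mu},\overline{\mu}]$. The sublinear expectation
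is $\mathbb{E}=\sup_{\theta\in\Theta}E_\theta$.

Loss functions belong to the class $C_{l.Lip}(\R)$, defined by the condition
\[
  |\phi(z)-\phi(z')|\le C(1+|z|^k+|z'|^k)|z-z'|,\qquad z,z'\in\R,
\]
for some $C,k>0$. In particular, they have polynomial growth. We keep
$\beta$ for the true coefficient and write $b$ for a candidate. By
\eqref{eq:model}, the risk of $b$ in the model $\theta$ is
\begin{equation}\label{eq:risk}
  R_\theta(b):=E_\theta[\phi(Y-b^\top X-\mu_\theta)]
  =E\big[\phi\big((\beta-b)^\top X+\xi_\theta\big)\big].
\end{equation}
The definitions \eqref{eq:opt} now read
\begin{equation}\label{eq:opt2}
  \overline{\beta}^*(\phi)=\arg\min_{b\in\R^q}\,\sup_{\theta\in\Theta}R_\theta(b),
  \qquad
  \underline{\beta}^*(\phi)=\arg\min_{b\in\R^q}\,\inf_{\theta\in\Theta}R_\theta(b).
\end{equation}
We take $\arg\min$ to be the set of all minimizers, so neither existence nor
uniqueness is assumed.

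The following lemma puts all the errors $\xi_\theta$ in a common form.

\begin{lemma}\label{lem:two}
Let $m=(\us+\ls)/2$ and $r=(\us-\ls)/2$, and enlarge the probability space
by an independent Brownian motion. For every $\theta\in\Theta$ there are
standard normal variables $U$ and $V$ such that
\[
  \xi_\theta=mU+rV .
\]
\end{lemma}

The pair $(U,V)$ need not be independent or jointly normal. Its joint law
depends on $\theta$, but the weights and the marginal laws do not, and only
these are used below.

\begin{theorem}\label{the:main}
Let $\phi\in C_{l.Lip}(\R)$ be convex. For all $b\in\R^q$ and
$\theta\in\Theta$, the risk $R_\theta(b)$ is finite and
\begin{equation}\label{eq:order}
  R_{\ls}(b)\le R_\theta(b)\le R_{\us}(b).
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
\begin{aligned}
  \overline{\beta}^*(\phi)&=\arg\min_{b\in\R^q}
     E_{\us}\big[\phi(Y-b^\top X-\mu_{\us})\big],\\
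  \underline{\beta}^*(\phi)&=\arg\min_{b\in\R^q}
     E_{\ls}\big[\phi(Y-b^\top X-\mu_{\ls})\big].
\end{aligned}
\end{equation}
\end{theorem}

Statement \eqref{eq:main} is \cite[Theorem 2.1]{YY21}, whose optimal
distribution parameters are $\overline{\theta}_\phi\equiv\us$ and
$\underline{\theta}_\phi\equiv\ls$. Lemma~\ref{lem:two} is proved in
Appendix~\ref{proof:lem} and Theorem~\ref{the:main} in
Appendix~\ref{proof:the}.

Yang and Yao reach their theorem through two exchange formulas
\cite[Lemma 2.1]{YY21}. Here these follow from it. We state them with infima
over $b$, since a convex risk need not attain its minimum.

\begin{corollary}\label{cor:exchange}
For convex $\phi\in C_{l.Lip}(\R)$,
\[
  \inf_{b}\max_{\theta}R_\theta(b)=\max_{\theta}\inf_{b}R_\theta(b),
  \qquad
  \inf_{b}\min_{\theta}R_\theta(b)=\min_{\theta}\inf_{b}R_\theta(b).
\]
\end{corollary}

Indeed, by \eqref{eq:order}, both sides of the first formula equal
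$\inf_bR_{\us}(b)$, and both sides of the second equal $\inf_bR_{\ls}(b)$.

\section{Least squares and quantile regression under distribution
uncertainty}\label{sec:loss}

Theorem~\ref{the:main} reduces each optimization to a calculation with one
normal distribution. Let $\Phi$ denote the standard normal distribution
function.

\begin{corollary}\label{cor:loss}
In model \eqref{eq:model}, the following hold.
\begin{enumerate}
\item[(i)] For $\phi(z)=z^2$, the min-max risk is $\us^2$, the min-min risk
  is $\ls^2$, and
  \[
    \overline{\beta}^*(\phi)=\underline{\beta}^*(\phi)
    =\{b:\ b^\top X=\beta^\top X\}.
  \]
\item[(ii)] For $\phi(z)=[\alpha-I(z<0)]z$ with $0<\alpha<1$,
  \begin{align*}
    \overline{\beta}^*(\phi)&=\{b:\ b^\top X=\beta^\top X+\us\,\Phi^{-1}(\alpha)\},\\
    \underline{\beta}^*(\phi)&=\{b:\ b^\top X=\beta^\top X+\ls\,\Phi^{-1}(\alpha)\}.
  \end{align*}
\end{enumerate}
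\end{corollary}

The calculation is in Appendix~\ref{proof:cor}. Part (i) recovers the
population statements of \cite[Theorem 3.1 and Corollary 3.1]{YY21}. The
true coefficient $\beta$ is always optimal for the square loss. With a
single deterministic $X$, it is the only optimum exactly when $q=1$ and
$X\ne0$.

\section{Conclusion}\label{sec:con}

Every member of the G-normal family is the law of $mU+rV$ for some coupling
of two standard normal variables. This identity and the definition of
convexity give the Yang--Yao characterization for all the losses and
volatility processes that they allow.

The argument also applies to path-dependent losses. If the integrals
defining $U$ and $V$ are taken up to a variable time $t$, L\'evy's
characterization makes each of them a Brownian motion. Inequality
\eqref{eq:sandwich} below then holds for every continuous convex functional
of polynomial growth on $C([0,1])$. This recovers the functional comparison
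of \cite[Section 3.1]{Pages16} for volatilities in $[\ls,\us]$.

Our results concern population parameters. The consistency of the
moving-block estimators \cite[Theorem 3.2]{YY21} is a separate statement,
which we do not treat. It requires an additional condition on the
covariates: if they all equal $1$, then adding a constant to $\beta$ and
subtracting it from the uncertain means leaves the data unchanged. Li and
Yang \cite{LY26} study the consistency of related estimators under explicit
design conditions.

\appendix

\section{Preliminaries from stochastic calculus}\label{sec:prelim}

Take the product of the given filtered space with a Wiener space, and let
$W$ be the coordinate process of the second factor. Then $(B,W)$ is a planar
Brownian motion for the product filtration, and the integrals $\xi_\theta$
are unchanged. We need the following special case of L\'evy's
characterization. The proof is the standard one \cite[Chapter IV]{RY99}.

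\begin{lemma}\label{lem:levy}
If $g$ and $h$ are progressively measurable and $g_s^2+h_s^2=1$ for all $s$,
then $\int_0^1(g_s\,dB_s+h_s\,dW_s)$ is standard normal.
\end{lemma}

\begin{proof}
The process $N_t=\int_0^t(g_s\,dB_s+h_s\,dW_s)$ has quadratic variation $t$.
For $\lambda\in\R$, It\^o's formula shows that
$M_t=\exp(i\lambda N_t+\lambda^2t/2)$ satisfies $dM_t=i\lambda M_t\,dN_t$.
Since $M$ is bounded on $[0,1]$, we get $E[M_1]=1$, that is,
$E[e^{i\lambda N_1}]=e^{-\lambda^2/2}$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:two}}\label{proof:lem}

Let $(x_s,y_s)$ be the apex of the triangle whose base joins $(0,0)$ to
$(\theta_s,0)$ and whose other sides have lengths $m$ and $r$. Explicitly,
\[
  x_s=\frac{\theta_s^2+m^2-r^2}{2\theta_s},\qquad y_s=\sqrt{m^2-x_s^2}.
\]
Here $0<x_s\le m$, because $m>r$ and $(\theta_s-m)^2\le r^2$. Both processes
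are continuous functions of $\theta_s$, hence progressively measurable, and
\[
  x_s^2+y_s^2=m^2,\qquad (\theta_s-x_s)^2+y_s^2=r^2 .
\]
By Lemma~\ref{lem:levy}, the variables
\[
  U=\frac1m\int_0^1\big(x_s\,dB_s+y_s\,dW_s\big),\qquad
  V=\frac1r\int_0^1\big((\theta_s-x_s)\,dB_s-y_s\,dW_s\big)
\]
are standard normal. Adding the integrals gives $mU+rV=\xi_\theta$. \qed

\subsection{Proof of Theorem \ref{the:main}}\label{proof:the}

Fix $b$ and $\theta$, put $f(z)=\phi((\beta-b)^\top X+z)$, and write
$\xi_\theta=mU+rV$ by Lemma~\ref{lem:two}. Since $m+r=\us$ and $\ls+r=m$,
the right-hand sides of
\[
  \xi_\theta=\frac{m}{\us}\,(\us U)+\frac{r}{\us}\,(\us V),
  \qquad
  \ls U=\frac{\ls}{m}\,\xi_\theta+\frac{r}{m}\,(-\ls V)
\]
are convex combinations. Applying the convex function $f$ to each and
rearranging gives
\begin{equation}\label{eq:sandwich}
  \frac{m f(\ls U)-r f(-\ls V)}{m-r}
  \;\le\; f(\xi_\theta)\;\le\;
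  \frac{m f(\us U)+r f(\us V)}{m+r}.
\end{equation}
Each of $U$, $V$ and $-V$ has the law of $B_1$, and $f$ has polynomial
growth. The outer terms are therefore integrable, with expectations
$E[f(\ls B_1)]=R_{\ls}(b)$ and $E[f(\us B_1)]=R_{\us}(b)$. Hence
$f(\xi_\theta)$ is integrable and \eqref{eq:order} holds.

The constants $\us$ and $\ls$ belong to $\Theta$, so
$\sup_\theta R_\theta(b)=R_{\us}(b)$ and
$\inf_\theta R_\theta(b)=R_{\ls}(b)$ for every $b$. Substituting in
\eqref{eq:opt2} gives \eqref{eq:main}. \qed

\subsection{Proof of Corollary \ref{cor:loss}}\label{proof:cor}

By Theorem~\ref{the:main}, it suffices to minimize $E[\phi(a+\sigma B_1)]$,
where $a=(\beta-b)^\top X$ and $\sigma\in\{\ls,\us\}$. For the square loss
this equals $a^2+\sigma^2$. For the quantile loss its derivative in $a$ is
$\alpha-\Phi(-a/\sigma)$, which is strictly increasing and vanishes at
$a=-\sigma\Phi^{-1}(\alpha)$. This proves (i), and it proves (ii) for
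$X\neq0$, when $a$ ranges over all of $\R$. Part (ii) is to be read with
this nondegeneracy condition: if $X=0$, the risk does not depend on $b$ and
every $b$ is optimal. \qed

\end{document}
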